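# Variance Estimation with Data-Driven Windows in Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars and effective sample sizes in Markov chain Monte Carlo (MCMC) rest on an estimate of the asymptotic variance. In practice, the batch size or truncation lag of this estimate is chosen from the same run. The consistency theory mostly treats windows fixed in advance, and it requires a mixing rate. We study data-driven windows for reversible Harris ergodic chains, assuming only that the function of interest has finite variance and finite asymptotic variance.

We obtain two main results. First, the batch-means and Bartlett estimators are strongly consistent simultaneously over all diverging batch sizes up to $n^\beta$, for any $\beta<1$. Such uniformity can fail for non-reversible chains, even when the observations are martingale differences. Second, Geyer's initial monotone and initial convex sequence estimators are strongly consistent. This answers the question, raised by Geyer in 1992, of whether any of his initial sequence estimators is consistent under summability of the autocovariances alone. Both results come from a new maximal inequality for squared batch sums.

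## 1 Introduction

Averaging along a Markov chain is the standard way to compute expectations in probabilistic models. Let $(X_t)$ be a chain with kernel $P$, reversible with respect to a distribution $\pi$. For $f\in L^2(\pi)$, write $Y_t=f(X_t)$ and $\bar Y_n=n^{-1}\sum_{t\le n}Y_t$. Let $\gamma_k$ be the stationary autocovariance at lag $k$, and put $\Gamma_m=\gamma_{2m}+\gamma_{2m+1}$. Kipnis and Varadhan [15] proved that an ergodic stationary chain satisfies

$$
\sqrt n(\bar Y_n-\pi f)\Rightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=-\gamma_0+2\sum_{m\ge0}\Gamma_m, \tag{1}
$$

whenever $\sigma^2<\infty$. A confidence interval requires a consistent estimator of $\sigma^2$. The usual estimators depend on a window, which is either a batch size or a last lag. A suitable window depends on the unknown correlations, so it is normally chosen from the data.

A widely used rule is due to Geyer [12]. The sequence $\Gamma_m$ is nonnegative, nonincreasing and convex. His *initial positive sequence* estimator adds up the empirical $\hat\Gamma_m$ until they cease to be positive. The *initial monotone* and *initial convex* estimators also impose the other two constraints. The monotone version underlies the effective sample size reported by Stan [24]. Geyer proved that all three satisfy

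$$
\liminf_{n\to\infty}\hat\sigma_n^2\ge\sigma^2\quad\text{almost surely}. \tag{2}
$$

He remarked that it was unclear whether any of them is consistent if only summability of the autocovariances is assumed.

The difficulty is that a window chosen after seeing the data may be one at which the estimate is unusually large. With only two moments and no mixing rate, there is no error bound for a fixed window that could be summed over windows. The martingale approximation behind (1) is also insufficient, because martingales can have such exceptional windows.

We show that reversible chains do not have them. Our results are the following.

1. The batch-means and Bartlett estimators converge to $\sigma^2$ almost surely, uniformly over all diverging batch sizes up to $n^\beta$ (Theorem 4.1). Every selection rule in this range is therefore valid.
2. The initial monotone and initial convex sequence estimators converge to $\sigma^2$ almost surely (Theorem 4.3). The function $f$ may be unbounded, and the chain need not have a spectral gap.
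3. Without reversibility, the uniform convergence can fail even when $Pf=0$ (Proposition 5.1).

For the initial positive sequence estimator, we prove consistency when the sum is stopped at any fixed fraction $c<1$ of Geyer's cutoff. We do not settle the case $c=1$.

### 1.1 Some related works on MCMC variance estimation

Strong consistency of batch-means and spectral estimators is usually derived from a strong invariance principle [9, 11, 13, 14, 23]. These results concern deterministic windows. For MCMC, their hypotheses are verified through geometric or polynomial ergodicity and more than two moments. Rules for estimating the batch size are studied in [19]. Andrews [2] treats estimated bandwidths of a prescribed order, under fourth-order cumulant conditions.

Kosorok [16] and Dai and Jones [8] extended (2) to multivariate estimators. Berg and Song [4] note that this one-sided bound is the only known consistency result for initial sequence estimators. Banerjee and Vats [3], who work with the positive version, list strong consistency as open. The moment least squares estimators of [4, 22] are different shape-constrained procedures, proved strongly consistent under geometric ergodicity.

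Our proofs use several classical ideas: the resolvents of [15], the forward–backward martingale decomposition of Lyons and Zheng [20], the counting of increments by stopping times [17], and De Giorgi's truncated test functions [10]. We pay for a data-dependent choice by naming one location in the sample, as in sample compression [18]. Proposition 5.1 builds on a phenomenon found by Monroe [21]: the sums of squared increments of a martingale along nested partitions can be unbounded.

### 1.2 Notations and organization of the paper

We write $\pi(g)=\int g\,d\pi$, $\langle g,g'\rangle=\pi(gg')$, $\mathcal E(g,g')=\langle g,(I-P)g'\rangle$ and $\mathcal E(g)=\mathcal E(g,g)$. Time intervals consist of integers. For an interval $B$, let

$$
S(B)=\sum_{t\in B}Y_t,\qquad \operatorname{osc}(B)=\max\{|S(I)|: I\subset B\text{ an interval}\}.
$$

The notation $x\lesssim y$ means $x\le Cy$. In Appendix A, the constant $C$ is absolute. Elsewhere it may depend on fixed quantities, but not on $n$.

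Section 2 gives background. Section 3 states the assumptions and the maximal inequality. Section 4 presents the consistency theorems, Section 5 treats non-reversible chains, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

Adding a constant to $f$ changes none of the estimators, so we take $\pi f=0$. The spectral theorem gives a finite measure $\mu$ on $[-1,1]$ such that

$$
\gamma_k=\int\lambda^k\,\mu(d\lambda),\qquad \Gamma_m=\int\lambda^{2m}(1+\lambda)\,\mu(d\lambda).
$$

The second formula gives Geyer's three shape constraints. Define

$$
\|f\|_*^2=\int\frac{2}{1-\lambda}\,\mu(d\lambda)=2\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\mathcal E(g)\}. \tag{3}
$$

For a Harris ergodic chain we have $\gamma_k\to0$, so $\mu$ has no atom at $\pm1$. In that case,

$$
\sigma^2=\int\frac{1+\lambda}{1-\lambda}\,\mu(d\lambda),\qquad \|f\|_*^2=\sigma^2+\gamma_0=2\sum_m\Gamma_m .
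$$

**Example 2.1 (Holding chain).** At $x$, draw a new state from a distribution $\nu$ with probability $p(x)\in(0,1/2]$, and otherwise stay. If $\nu(1/p)<\infty$, the chain is Harris ergodic and reversible for $\pi\propto\nu/p$. Suppose that the state space is $\mathbb R$, that $\nu$ and $p$ are symmetric, and that $f$ is odd. Then $Pf=(1-p)f$, and $\sigma^2<\infty$ exactly when $\pi(f^2/p)<\infty$. This allows $f$ to have no moment above two, and $\sum_{k>n}\gamma_k$ to tend to zero arbitrarily slowly.

## 3 Assumptions and a Maximal Inequality

**Assumption 3.1.** The state space is standard Borel, and $P$ is $\pi$-reversible. The chain is Harris ergodic, that is, $\|P^n(x,\cdot)-\pi\|_{TV}\to0$ for every $x$. The function $f\in L^2(\pi)$ is not $\pi$-almost surely constant.

**Assumption 3.2.** $\sum_m\Gamma_m<\infty$.

The second assumption says only that $\sigma^2$ is finite. It holds in particular when the autocovariances are summable.

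Fix $\beta\in(0,1)$, and put $j_k=\lfloor\beta k\rfloor$. Let $\mathcal D_{j,k}$ be the partition of $[1,2^k]$ into blocks of length $2^j$, and define

$$
Q_k=\max_{0\le j\le j_k}\ \sum_{B\in\mathcal D_{j,k}}\operatorname{osc}(B)^2 .
$$

**Theorem 3.3 (Maximal inequality).** *There is an absolute constant $C$ with the following property. For every stationary reversible chain on a standard Borel space, every $f\in L^2(\pi)$ with $\|f\|_*<\infty$, and every $y>0$,*

$$
\mathbb P\Big(\sup_{k\ge0}2^{-k}Q_k>y\Big)\le\frac{C\|f\|_*^2}{(1-\beta)\,y}.
$$

For a single run length and a single batch size, Markov's inequality gives a bound of order $\|f\|_*^2/y$. Theorem 3.3 says that maximizing over both costs only a constant factor. It is proved in Appendix A.

## 4 Estimators for Asymptotic Variance

Let $\hat\gamma_k=n^{-1}\sum_{t\le n-k}(Y_t-\bar Y_n)(Y_{t+k}-\bar Y_n)$, which is zero for $k\ge n$.

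### 4.1 Batch-means estimator

Divide the run into $l=\lfloor n/b\rfloor$ batches of length $b$, with means $\bar Y^{(1)},\dots,\bar Y^{(l)}$. The batch-means estimator and its overlapping counterpart, the Bartlett estimator, are

$$
\hat\sigma^2_{\rm BM}(b)=\frac b{l-1}\sum_{i=1}^l(\bar Y^{(i)}-\bar Y_{lb})^2,\qquad
\hat\sigma^2_{\rm Bart}(b)=\hat\gamma_0+2\sum_{k=1}^{b}\Big(1-\frac kb\Big)\hat\gamma_k .
$$

**Theorem 4.1 (Uniform consistency).** *Under Assumptions 3.1 and 3.2, for every $\beta\in(0,1)$ and every initial distribution, both estimators satisfy*

$$
\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \max_{K\le b\le n^\beta}|\hat\sigma^2(b)-\sigma^2|=0\quad\text{almost surely}.
$$

The proof is in Appendix B. The next statement is immediate.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\hat b_n$ be any function of the data. If almost surely $\hat b_n\to\infty$ and eventually $\hat b_n\le n^\beta$, then $\hat\sigma^2(\hat b_n)\to\sigma^2$ almost surely.*

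By polarization, both statements extend to the asymptotic covariance matrix of a vector-valued function.

### 4.2 Initial sequence estimators

Put $\hat\Gamma_m=\hat\gamma_{2m}+\hat\gamma_{2m+1}$ and $M_n=\min\{m:\hat\Gamma_m\le0\}$. For $m<M_n$, let $\hat\Gamma^{\rm mon}_m=\min_{i\le m}\hat\Gamma_i$. Let $\hat\Gamma^{\rm con}$ be the greatest convex minorant of $(\hat\Gamma_0,\dots,\hat\Gamma_{M_n-1},0)$. Both sequences are zero from $M_n$ on. Define

$$
\hat\sigma^2_{\rm mon}=-\hat\gamma_0+2\sum_m\hat\Gamma_m^{\rm mon},\qquad
\hat\sigma^2_{\rm con}=-\hat\gamma_0+2\sum_m\hat\Gamma_m^{\rm con},\qquad
\hat\sigma^2_{{\rm pos},c}=-\hat\gamma_0+2\sum_{m<cM_n}\hat\Gamma_m .
$$

Geyer's initial positive sequence estimator is $\hat\sigma^2_{{\rm pos},1}$.

**Theorem 4.3 (Consistency of initial sequence estimators).** *Under Assumption 3.1, for every initial distribution and every $c\in(0,1)$, the estimators $\hat\sigma^2_{\rm mon}$, $\hat\sigma^2_{\rm con}$ and $\hat\sigma^2_{{\rm pos},c}$ converge almost surely to $\sigma^2\in(0,\infty]$.*

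The proof is in Appendix C. Harris ergodicity extends (1) to every initial distribution, so Slutsky's lemma gives exact asymptotic coverage.

**Corollary 4.4.** *Under Assumptions 3.1 and 3.2, let $\hat\sigma^2$ be any estimator in Corollary 4.2 or Theorem 4.3. If $z_{q/2}$ is the upper $q/2$ standard normal quantile, then*

$$
\mathbb P\big(|\bar Y_n-\pi f|\le z_{q/2}\,\hat\sigma/\sqrt n\big)\to1-q .
$$

### 4.3 Intuition behind the proof

We attach a local variance $w(x)$ to each state, and write $W(B)$ for its sum over a block $B$. For each size $a\in2^{\mathbb Z}$, we count the blocks with $\operatorname{osc}(B)>a$. The proof of Theorem 3.3 has two steps.

1. *One block.* From any starting state, the probability that a block is counted is at most a constant times $\mathbb E\min\{W(B)/a^2,1\}^2$, apart from visits to an exceptional set. Summed over all $a$, the exceptional sets cost only $O(\|f\|_*^2)$ per unit time.
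2. *All batch sizes.* We pass from small batches to large ones by merging one pair of blocks at a time. If the count is ever too large, it becomes so at some merger. Once that merger is named, the other blocks are fixed. We read those on its right forward in time, and those on its left backward in time. By reversibility, Step 1 applies in both directions.

For Theorem 4.3, positivity of the $\hat\Gamma_m$ before $M_n$ lets us bound their sum by a tapered sum, to which Theorem 4.1 applies. A separate anti-concentration argument shows that eventually $M_n<n^{2/3}$.

## 5 Non-reversible Chains

If $Pf=0$, the observations are martingale differences and $\sigma^2=\gamma_0$. Even then, Theorem 4.1 can fail without reversibility.

**Proposition 5.1.** *There are a Harris ergodic chain on a countable space and $f\in L^2(\pi)$ with $Pf=0$ such that, almost surely, for every $K$,*

$$
\limsup_{n\to\infty}\ \max_{K\le b\le\log n}\hat\sigma^2_{\rm Bart}(b)=\infty .
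$$

The chain, constructed in Appendix D, performs a binary search for a batch size at which its own past looks too variable.

## 6 Conclusions and Future Works

For reversible Harris ergodic chains, the condition that gives the Kipnis–Varadhan central limit theorem also justifies data-driven batch means and Geyer's monotone and convex estimators.

The unmodified positive estimator remains open at this level of generality. It would suffice to prove Theorem 4.1 for the rectangular lag window. Another question is how far the upper limit $n^\beta$ can be raised.

---

## Appendix A. Proof of the Maximal Inequality

### A.1 Reduction to a finite state space

Take increasing finite $\sigma$-fields that generate the Borel $\sigma$-field, with conditional expectations $\Pi_l$. Then $P_l=\Pi_lP\Pi_l$ is a reversible transition matrix on the atoms of positive measure. Put $f_l=\Pi_lf$. Restricting the supremum in (3) shows that the $*$-norm of $f_l$ under $P_l$ is at most $\|f\|_*$.

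We have $P_l\to P$ strongly and $f_l\to f$ in $L^2$. For bounded continuous $\phi_1,\dots,\phi_n$, the quantity

$$
\big\langle1,\ \phi_1(f_l)P_l\big(\phi_2(f_l)\cdots P_l\phi_n(f_l)\big)\big\rangle
$$

therefore converges to its analogue for $(P,f)$. Thus the laws of $(Y_1,\dots,Y_n)$ converge weakly. The event $\{\max_{k\le k_0}2^{-k}Q_k>y\}$ is open. By the portmanteau theorem, it suffices to treat finite chains with $\pi>0$ and $f\ne0$.

For such a chain, $\|f\|_*<\infty$ implies $f=(I-P)V$ for some $V$. Write $\nabla g=g(X_0)-g(X_1)$, and set

$$
d(x,y)=V(x)-V(y),\qquad w(x)=\mathbb E_x\,d(x,X_1)^2+\|f\|_*^2,\qquad W(B)=\sum_{t\in B}w(X_t).
$$

Abbreviating $d(X_0,X_1)$ to $d$, we have

$$
w>0,\qquad f^2\le w,\qquad \pi(w)=2\|f\|_*^2,\qquad \mathcal E(g)=\tfrac12\mathbb E(\nabla g)^2,\qquad \langle f,g\rangle=\tfrac12\mathbb E[d\,\nabla g].
$$

### A.2 Technical lemmas

**Lemma A.1.** *Let $d'$ be antisymmetric, and let $f'(x)=\mathbb E_x d'(x,X_1)$. The largest number of disjoint intervals $I\subset[1,n]$ with $|\sum_If'(X_t)|>a$ has expectation at most $40n\,\mathbb E(d')^2/a^2$. The same holds for $\sum_Id'(X_t,X_{t+1})$.*

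*Proof.* Put
$$
D_t=f'(X_t)-d'(X_t,X_{t+1}),\qquad D^*_t=f'(X_{t+1})+d'(X_t,X_{t+1}).
$$
These are forward and backward martingale differences, respectively, with second moments at most $\mathbb E(d')^2$. For $I=[s,e]$, twice the two sums in the statement equal

$$
\sum_I(D_t^*\pm D_t)+f'(X_s)-f'(X_{e+1}).
$$

On each counted interval, one of the two martingale sums or one of the two boundary terms therefore exceeds $a/2$ in modulus. By Chebyshev's inequality, each boundary term accounts for at most $4n\mathbb E(d')^2/a^2$ intervals in expectation.

For a martingale, stop each time it has moved by more than $a/4$ since the previous stop. Every interval with increment above $a/2$ in modulus contains a stop. By orthogonality of increments, the expected number of stops is at most $16n\mathbb E(d')^2/a^2$. ∎

The next lemma is the superadditive maximal inequality [1].

**Lemma A.2.** *Let $Z(B)\ge0$ be stationary and superadditive over adjacent intervals, with $\mathbb EZ([1,n])\le cn$ for all $n$. Then $\mathbb P(Z([1,n])>n\text{ for some }n)\le c$.*

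*Proof.* Fix $L$, and call $t$ heavy if $Z([t,t+l-1])>l$ for some $l\le L$. Moving from left to right, cover the heavy points of $[1,n]$ by disjoint intervals of this form. This shows that there are at most $Z([1,n+L])$ such points. Take expectations, divide by $n$, and let $n$ and then $L$ tend to infinity. ∎

Put $\psi(x)=\min\{x,1\}^2$ and

$$
p_k=2^{k-j_k}\,\mathbb E\,\psi\big(2^{-k}W([1,2^{j_k}])\big).
$$

**Lemma A.3.** $\sum_kp_k\lesssim\|f\|_*^2/(1-\beta)$.

*Proof.* The function $\phi_T(x)=xT/(x+T)$ is concave in $x$, increasing in $T$, and at most $x$. Moreover,

$$
\phi_{2T}(x)-\phi_T(x)=\frac{x^2T}{(x+T)(x+2T)}\ge\frac T6\,\psi(x/T).
$$

Let $T_k=2^{k-j_k}$, $\bar w_k=2^{-j_k}W([1,2^{j_k}])$ and $\Phi_k=\mathbb E\phi_{T_k}(\bar w_k)\in[0,\pi(w)]$. For $q=\lceil1/(1-\beta)\rceil$ we have $T_{k+q}\ge2T_k$. Also, $\bar w_{k+q}$ is an average of variables distributed as $\bar w_k$. Jensen's inequality gives
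$$
\Phi_{k+q}\ge\mathbb E\phi_{2T_k}(\bar w_k)\ge\Phi_k+p_k/6 .
$$
Summing over $k$ yields $\sum_kp_k\le6q\,\pi(w)$. ∎

### A.3 Exponential moments from a fixed state

For $\theta\ne0$ and any $g$,

$$
\theta\langle f,g^2\rangle=\tfrac\theta2\,\mathbb E\big[d\,\nabla g\,(g(X_0)+g(X_1))\big]\le\mathcal E(g)+\tfrac12\theta^2\pi(wg^2).
$$

Hence $I-P+5\theta^2w-\theta f$ is positive definite. Define $u_\theta$ by

$$
(I-P+5\theta^2w-\theta f)\,u_\theta=5\theta^2w. \tag{4}
$$

Let $\tilde X$ be the continuous-time chain with generator $P-I$, killed at rate $5\theta^2w$, and let $\zeta$ be its lifetime. The Feynman–Kac formula gives $u_\theta(x)=\mathbb E_x\exp(\theta\int_0^\zeta f(\tilde X_s)\,ds)$. Thus $u_\theta>0$, and Cauchy–Schwarz gives

$$
u_\theta u_{-\theta}\ge1. \tag{5}
$$

By (4), $Pu_\theta\le(1+5\theta^2w-\theta f)u_\theta\le e^{5\theta^2w-\theta f}u_\theta$. Consequently, from any state at time $s$,

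$$
u_\theta(X_t)\exp\big\{\theta S([s,t))-5\theta^2W([s,t))\big\},\qquad t\ge s, \tag{6}
$$

is a nonnegative supermartingale. The key estimate is that the excess of $u_\theta^2$ over a constant is summable over all scales.

**Lemma A.4.** *There are functions $v_\theta\ge0$ such that $u_\theta^2\le3+v_\theta$ and*

$$
\sum_{\theta\in\pm2^{\mathbb Z}}\big\{\theta^{-2}\mathcal E(v_\theta)+\pi(wv_\theta^2)\big\}\lesssim\|f\|_*^2 .
$$

*Proof.* Fix $\theta$. Write $u=u_\theta$, $U=u^2$, $r(x)=\mathbb E_x(\nabla u)^2$, and

$$
z=4\theta(I-P+5\theta^2w)^{-1}f,\qquad g=(U-2-z)_+ .
$$

Since $(I-P)U=2u(I-P)u-r$, equation (4) gives

$$
(I-P)(U-2-z)=5\theta^2w\,(2u-2U+z)+2\theta f\,(U-2)-r. \tag{7}
$$

We test (7) against $g$. The term containing $f$ is $\theta\,\mathbb E[d\,\nabla((U-2)g)]$. Label the two states $X_0,X_1$ as $x,y$ so that $g(x)\ge g(y)$. Then

$$
|\nabla((U-2)g)|\le|U(x)-2|\,|\nabla g|+g(y)\,|\nabla u|\,(u(x)+u(y)).
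$$

If $\nabla g\neq0$, then $g(x)>0$, so $U(x)-2=g(x)+z(x)$. Young's inequality gives

$$
\begin{aligned}
|\theta d|\,|U(x)-2|\,|\nabla g|&\le\tfrac14(\nabla g)^2+\theta^2d^2\,(g(x)+z(x))^2,\\
|\theta d|\,g(y)|\nabla u|\,(u(x)+u(y))&\le g(y)(\nabla u)^2+\tfrac12\theta^2d^2\,\{(gU)(x)+(gU)(y)\}.
\end{aligned}
$$

In the first line, bound the value at $x$ by the sum over both states. In the second, use $g(y)\le g(X_0)$. Taking expectations,

$$
2\theta\langle f,(U-2)g\rangle\le\tfrac12\mathcal E(g)+4\theta^2\pi(wg^2)+4\theta^2\pi(wz^2)+\langle g,r\rangle+\theta^2\pi(wgU).
$$

The term $\langle g,r\rangle$ cancels against the last term of (7). Since $2u\le2+U/2$, on $\{g>0\}$ we have

$$
5(2u-2U+z)+U\le5(2-U+z)=-5g .
$$

Together with $\mathcal E(g)\le\mathcal E(g,U-2-z)$, this proves

$$
\tfrac12\mathcal E(g)+\theta^2\pi(wg^2)\le4\theta^2\pi(wz^2). \tag{8}
$$

Next let $g'=(z-1)_+$. Testing the equation for $z$ against $g'$ gives

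$$
\mathcal E(g')\le\mathcal E(g',z)\le4\theta\langle f,g'\rangle\le4|\theta|\,\pi(w\mathbf 1_{z>1})^{1/2}\,\mathcal E(g')^{1/2}.
$$

Hence $\mathcal E(g')\le16\theta^2\pi(wz^2)$. Also $\pi(w(g')^2)\le\pi(wz^2)$. Set $v_\theta=g+g'$. Then $U\le3+v_\theta$, and by (8),
$$
\theta^{-2}\mathcal E(v_\theta)+\pi(wv_\theta^2)\lesssim\pi(wz^2).
$$

Finally, expand $V=\sum_lc_le_l$ in an orthonormal eigenbasis of $w^{-1}(I-P)$ on $L^2(w\pi)$, with eigenvalues $s_l\ge0$. Then

$$
\pi(wz^2)=16\sum_ls_lc_l^2\,\frac{\theta^2s_l}{(s_l+5\theta^2)^2}.
$$

The sum of the fraction over $\theta\in\pm2^{\mathbb Z}$ is bounded uniformly in $s_l$, and $\sum_ls_lc_l^2=\mathcal E(V)=\|f\|_*^2/2$. ∎

### A.4 Bounds for one block

For $a\in2^{\mathbb Z}$, define

$$
\chi_a=\sum_{i\ge0}4^{-i}\big(v_{2^i/a}+v_{-2^i/a}\big).
$$

By Cauchy–Schwarz,
$$
a^2\mathcal E(\chi_a)+\pi(w\chi_a^2)\lesssim\sum_{i\ge0}2^{-i}\sum_{\theta=\pm2^i/a}\big\{\theta^{-2}\mathcal E(v_\theta)+\pi(wv_\theta^2)\big\}.
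$$
Lemma A.4 therefore gives

$$
\sum_a\big\{a^2\mathcal E(\chi_a)+\pi(w\chi_a^2)\big\}\lesssim\|f\|_*^2. \tag{9}
$$

Call a time $t$ *good* for $a$ if $\chi_a(X_t)<1$. An interval is good if all its times are good, and *bad* otherwise. At a good time, Lemma A.4 and (5) give

$$
2^{-i-1}\le u_{\pm2^i/a}(X_t)\le2^{i+1}\qquad(i\ge0). \tag{10}
$$

Let $N_a(J)$ be the largest number of disjoint good intervals $I\subset J$ with $|S(I)|>a$. Define $N_a^{\rm bad}(J)$ in the same way, using bad intervals.

**Lemma A.5.** $\mathbb E\sum_aa^2N_a^{\rm bad}([1,n])\lesssim n\|f\|_*^2$.

*Proof.* Consider first the bad intervals that contain a time with $\chi_a<1/2$. On each of them, $\chi_a(X_t)$ changes by more than $1/2$. Lemma A.1, with $d'(x,y)=\chi_a(x)-\chi_a(y)$, bounds the expected largest number of disjoint such intervals by $Cn\mathcal E(\chi_a)$.

On every other bad interval, $\chi_a\ge1/2$ throughout. Take
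$$
d'(x,y)=d(x,y)\,\mathbf 1\{\max(\chi_a(x),\chi_a(y))\ge1/2\}.
$$
Then $f'=f$ on such an interval, and $\mathbb E(d')^2\le8\pi(w\chi_a^2)$. Lemma A.1 bounds the expected count by $Cn\,\pi(w\chi_a^2)/a^2$. Now use (9). ∎

**Lemma A.6.** *There is an absolute constant $C_0$ with the following property. Start the chain from any state at time $s$. If $\tau\ge s$ is a bounded stopping time and $J=[s,\tau)$, then*

$$
\mathbb EN_a(J)\le C_0\,\mathbb EW(J)^2/a^4 .
$$

*Proof.* Split the good times of $J$ into *runs*, from left to right. A run starts at the first unused good time $\rho$. It continues through consecutive good times of $J$, but ends at the first $t$ with $|S([\rho,t])|>a/2$ if there is one. In that case we call it *successful*. Whether $t$ belongs to the $l$-th run is determined at time $t$.

Every good interval with $|S(I)|>a$ contains the last time of a successful run. Otherwise it would lie in a single run, and $S(I)$ would be a difference of two partial sums of modulus at most $a/2$.

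Fix $l$. Let $W_l$ be the sum of $w$ over the $l$-th run, with $W_l=0$ if that run does not exist. For $i\ge0$, let group $i$ consist of the times $t$ in this run with

$$
4^{-i-1}a^2<W([\rho,t])\le4^{-i}a^2 .
$$

Its first time $\rho_i$ is a stopping time, taken to be infinite if the group is empty. Suppose that the run is successful and $W_l\le a^2$. Since $\sum_i2^{-i/2}/8<1/2$, some group $i$ contains a time $t$ with $|S([\rho_i,t])|>2^{-i/2}a/8$.

Let $\theta=\pm2^i/a$ have the sign of this sum. On group $i$, we have $|\theta f|\le1$, and the sum of $\theta^2w$ is at most $1$. By (10), the supermartingale (6) started at $\rho_i$ begins at a value at most $2^{i+1}$ and reaches at least $2^{-i-1}\exp(2^{i/2}/8-6)$. By the maximal inequality for nonnegative supermartingales, the conditional probability of this, given the past at $\rho_i<\infty$, is at most

$$
2\cdot4^{i+1}\exp(6-2^{i/2}/8)\lesssim32^{-i}.
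$$

Markov's inequality gives $\mathbb P(\rho_i<\infty)\le16^{i+1}\mathbb EW_l^2/a^4$ and $\mathbb P(W_l>a^2)\le\mathbb EW_l^2/a^4$. The $l$-th run is therefore successful with probability at most $C_0\mathbb EW_l^2/a^4$. Sum over $l$, using $\sum_lW_l^2\le W(J)^2$. ∎

Let $\iota_a(B)=\mathbf 1\{N_a(B)\ge1\}$ for a deterministic interval $B$. Apply Lemma A.6 to the longest initial segment of $B$ on which $W\le a^2$. This segment is all of $B$ unless $W(B)>a^2$. So, from any starting state,

$$
\mathbb E\,\iota_a(B)\le(C_0+1)\,\mathbb E\,\psi(W(B)/a^2). \tag{11}
$$

Put $\kappa=1/(4C_0+4)$, and define the *score* of a block by

$$
\eta_a(B)=\kappa\,\iota_a(B)-\psi(W(B)/a^2).
$$

Since $e^{\kappa\iota-\psi}\le1+2\kappa\iota-\psi/2$, inequality (11) shows that

$$
\mathbb E\,e^{\eta_a(B)}\le1\quad\text{from any starting state}. \tag{12}
$$

### A.5 Bounds for all batch sizes

**Lemma A.7.** *Let $n=2^k$ and $R=n/a^2\ge1$. Then*

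$$
\mathbb P\Big(\max_{j\le j_k}\sum_{B\in\mathcal D_{j,k}}\eta_a(B)>4\sqrt R,\quad W([1,n])\le n\Big)\lesssim R^2e^{-\sqrt R}\,p_k .
$$

*Proof.* Start with no blocks, and add the singletons of $[1,n]$ one at a time. Then merge sibling blocks one pair at a time, level by level, up to level $j_k$. This order is deterministic. It creates every dyadic block of length at most $2^{j_k}$ exactly once, and it passes through every $\mathcal D_{j,k}$.

Let $H_B$ be the total score just after $B$ is created, and let $\Delta_B$ be the positive part of the change at that step. The variable $\Delta_B$ depends only on the states in $B$. Write

$$
H_B=H_B^-+\eta_a(B)+H_B^+,
$$

where $H_B^-$ and $H_B^+$ are the total scores to the left and to the right of $B$.

On the event in the statement, the total score climbs from $0$ to above $2\sqrt R+2$. Hence
$$
\sum_B\Delta_B\mathbf 1\{H_B>2\sqrt R+1\}\ge1 .
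$$
Since $\eta_a(B)\le1$, the inequality $H_B>2\sqrt R+1$ forces $H_B^+>\sqrt R$ or $H_B^->\sqrt R$.

Let $J\in\mathcal D_{j_k,k}$ be the block containing $B$. Let $J'$ and $J''$ be the longest initial and final segments of $J$ on which $W\le n$. On our event, both equal $J$. The indicator of the event is therefore at most

$$
\sum_B\Delta_B\mathbf 1\{B\subset J'\}\mathbf 1\{H_B^+>\sqrt R\}+\sum_B\Delta_B\mathbf 1\{B\subset J''\}\mathbf 1\{H_B^->\sqrt R\}. \tag{13}
$$

The weight $\Delta_B\mathbf 1\{B\subset J'\}$ is determined by the chain up to time $\max B$. Given this past, (12) and the Markov property show that $H_B^+>\sqrt R$ has probability at most $e^{-\sqrt R}$.

It remains to bound the total weight. The $\iota_a$ part of the score increases only at dyadic blocks that are minimal with $\iota_a=1$, and these blocks are disjoint. For the $\psi$ part, use
$$
\psi(x)+\psi(y)-\psi(x+y)\le\psi(\min(x,y))\le xy,
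$$
and note that each pair of times is joined by at most one merger. Thus

$$
\sum_{B\subset J'}\Delta_B\le N_a(J')+W(J')^2/a^4 .
$$

By Lemma A.6, the right side has expectation at most $(C_0+1)R^2\,\mathbb E\psi(W(J)/n)$. Summing over $J$, the first sum in (13) has expectation at most $(C_0+1)R^2e^{-\sqrt R}p_k$.

The time-reversed chain also has kernel $P$, and $N_a$ and $W$ are unchanged by reversal. The same argument therefore bounds the second sum. ∎

### A.6 Proof of Theorem 3.3

For $n=2^k$, let $a_k\in2^{\mathbb Z}$ satisfy $n<a_k^2\le4n$. Consider the event that the following hold for every $k$:

1. $W([1,n])\le n$ and $\sum_aa^2N_a^{\rm bad}([1,n])\le n$.
2. $\iota_{a_k}(J)=0$ for all $J\in\mathcal D_{j_k,k}$.
3. $\sum_{B\in\mathcal D_{j,k}}\eta_a(B)\le4\sqrt n/a$ for all $j\le j_k$ and all dyadic $a<a_k$.

By Lemmas A.2 and A.5, the first condition fails with probability $\lesssim\|f\|_*^2$. By (11), the second fails with probability $\lesssim\sum_kp_k$. By Lemma A.7, summed over $a$, the probability that the first holds and the third fails is also $\lesssim\sum_kp_k$. Lemma A.3 bounds the total failure probability by $C\|f\|_*^2/(1-\beta)$.

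Work on this event, and fix $j\le j_k$. The first two conditions give $\operatorname{osc}(B)\le a_k$ for all $B\in\mathcal D_{j,k}$. Hence
$$
\operatorname{osc}(B)^2\le4\sum_{a<a_k}a^2\mathbf 1\{\operatorname{osc}(B)>a\}.
$$
Using $\sum_aa^2\psi(W/a^2)\le3W$, we obtain

$$
\begin{aligned}
\sum_{B}\operatorname{osc}(B)^2
&\le4\sum_{a<a_k}a^2\Big\{N_a^{\rm bad}([1,n])+\sum_B\iota_a(B)\Big\}\\
&\le4n+\frac4\kappa\Big\{\sum_{a<a_k}4a\sqrt n+3W([1,n])\Big\}\le C_1n,
\end{aligned}
$$

where $C_1=4+44/\kappa$. Applying this to $(C_1/y)^{1/2}f$ proves the theorem. ∎

## Appendix B. Consistency Proof of the Batch-Means Estimator

We first take the chain to be stationary. Cut $[1,n]$ after every time congruent to $r$ modulo $b$, and let

$$
R_n(b,r)=\frac1n\sum_BS(B)^2,
$$

where $B$ runs over the resulting intervals. We show that, almost surely,

$$
\Lambda(f):=\lim_{K\to\infty}\limsup_{n\to\infty}\ \max_{K\le b\le n^\beta,\ 0\le r<b}\big|R_n(b,r)^{1/2}-\sigma(f)\big|=0. \tag{14}
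$$

*A dense class.* Suppose that $f=(I-P)V$ with $V$ bounded. The variables $D_t=V(X_{t+1})-PV(X_t)$ are bounded martingale differences with $\mathbb ED_t^2=\sigma^2(f)$, and $S(B)=\sum_BD_t+O(1)$. Replacing $Y$ by $D$ therefore changes $R_n^{1/2}$ by $O(b^{-1/2})$. Moreover,

$$
\sum_B\Big(\sum_{t\in B}D_t\Big)^2=\sum_{t\le n}D_t^2+2\sum_{t\le n}D_tL_t,
$$

where $L_t$ is the sum of the earlier $D_s$ in the block of $t$.

Burkholder's inequality [7] gives $\|\sum_t\xi_t\|_p^2\le C_p\sum_t\|\xi_t\|_p^2$ for martingale differences $\xi_t$ and $p\ge2$. Applying it twice yields $\|\sum_tD_tL_t\|_p\lesssim n^{(1+\beta)/2}$. There are at most $n^2$ pairs $(b,r)$. For large $p$, the Borel–Cantelli lemma shows that all these cross terms are $o(n)$, uniformly and almost surely. The ergodic theorem for $D_t^2$ now gives $\Lambda(f)=0$.

*General functions.* The class above is dense in $\|\cdot\|_*$. Indeed, (3) and dominated convergence give $(I-P)(\delta+I-P)^{-1}f\to f$ as $\delta\downarrow0$. The inequality $\|(I-P)V\|_*\le2\|V\|_2$ then allows truncation of $V$.

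Take $2^{k-1}<n\le2^k$ and $b\le2^j<2b$. Each of our intervals meets at most two blocks of $\mathcal D_{j,k}$, and each such block meets at most three intervals. Define $Q_k$ with an exponent $\beta'\in(\beta,1)$. For large $n$ and all $b\le n^\beta$, we then have $R_n(b,r)\le12\cdot2^{-k}Q_k$.

Both $R_n^{1/2}$ and $\sigma$ are seminorms in $f$, and $\sigma(f)\le\|f\|_*$. For $f'$ in the dense class,

$$
\Lambda(f)\le\Big(12\sup_k2^{-k}Q_k(f-f')\Big)^{1/2}+\|f-f'\|_* .
$$

By Theorem 3.3, the right side tends to zero in probability as $f'\to f$. This proves (14).

*Centering.* By Cauchy–Schwarz, $\operatorname{osc}([1,2^k])^2\le2^{k-j_k}Q_k$. Theorem 3.3, with exponents tending to one, shows that almost surely

$$
\operatorname{osc}([1,n])=O(n^{1/2+\delta})\quad\text{for every }\delta>0. \tag{15}
$$

Let $\hat R_n$ denote $R_n$ computed from $Y_t-\bar Y_n$. Then $|\hat R_n^{1/2}-R_n^{1/2}|\le\sqrt b\,|\bar Y_n|$, which tends to zero uniformly in $b\le n^\beta$. The conclusion of Theorem 4.1 follows from (14), with a slightly larger exponent, and the identities

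$$
\hat\sigma^2_{\rm BM}(b)=\frac l{l-1}\hat R_{lb}(b,0),\qquad \hat\sigma^2_{\rm Bart}(b)=\frac1b\sum_{r=0}^{b-1}\hat R_n(b,r).
$$

*Initial distribution.* Changing finitely many $Y_t$ affects neither (14) nor (15), so both are tail events. For any initial law $\nu$, we have $\|\nu P^n-\pi\|_{TV}\to0$. Every tail event therefore has the same probability under $\nu$ as under $\pi$. ∎

## Appendix C. Consistency Proof of the Initial Sequence Estimators

By the ergodic theorem, $\hat\gamma_k\to\gamma_k$ almost surely for each fixed $k$. The two lemmas below use Assumptions 3.1 and 3.2, and hold for every initial distribution.

### C.1 Technical lemmas

Put $A_n(L)=\sum_{m<L}(1-m/L)\hat\Gamma_m$ and $A=\sum_m\Gamma_m$.

**Lemma C.1.** *For every $\beta\in(0,1)$, almost surely,*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\max_{K\le L\le n^\beta}|A_n(L)-A|=0 .
$$

*Proof.* Comparing coefficients gives

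$$
4LA_n(L)=\sum_{b\in\{2L,\,2L+1\}}\frac b2\big\{\hat\sigma^2_{\rm Bart}(b)+\hat\gamma_0\big\}-\sum_{k=0}^{2L}(-1)^k\hat\gamma_k .
$$

Since $A=(\sigma^2+\gamma_0)/2$, Theorem 4.1 handles the first sum.

For the second, write $\hat\gamma_k=\int z^k\,\nu_n(dz)$, where $\nu_n$ is the periodogram measure on the unit circle. Convergence of the coefficients implies that $\nu_n$ converges weakly to the measure with coefficients $\gamma_k$. The limit has no atoms, because $\gamma_k\to0$. For $L\ge K$,

$$
\frac1{4L}\Big|\sum_{k=0}^{2L}(-1)^k\hat\gamma_k\Big|\le\int\min\Big\{1,\frac1{K|1+z|}\Big\}\,\nu_n(dz).
$$

The right side tends to zero as $n\to\infty$ and then $K\to\infty$. ∎

**Lemma C.2.** *There is an integer $\ell$ such that $\sum_{m\le\ell n^{0.6}}|\hat\Gamma_m|\to\infty$ almost surely.*

*Proof.* Assume first that the chain is stationary.

*Step 1: independent signs.* For even $\ell$, put $\xi_j=(Y_{j\ell+1},\dots,Y_{j\ell+\ell-1})$. These vectors are independent given the skeleton $(X_{j\ell})_j$. As $\ell\to\infty$, the law of $(X_0,X_{\ell/2},X_\ell)$ converges to $\pi^{\otimes3}$ in total variation. Since $f$ is not constant, we can fix an even $\ell$ for which $\xi_0$ is not a function of $(X_0,X_\ell)$.

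Given the skeleton, draw independent copies $\xi_j'$. Choose $e\ne0$ in the support of $(\xi_0-\xi_0')/2$. Define

$$
\Psi(x,y)=\sum_{p=1}^{\ell-1}x_p(y_p+y_{p+1}),
$$

where coordinates $0$ and $\ell$ are taken to be zero. Then $\Psi(e,e)=\frac12\sum_{p=0}^{\ell-1}(e_p+e_{p+1})^2>0$. Fix a small ball $O$ around $e$, disjoint from $-O$, such that $\Psi\ge\Psi(e,e)/2$ on $O\times O$.

Let $\mathcal A$ be the set of $j$ for which $(\xi_j-\xi_j')/2=\epsilon_je^{(j)}$ with $\epsilon_j=\pm1$ and $e^{(j)}\in O$. This set has a positive deterministic density almost surely, by conditional independence and ergodicity of the skeleton. Let $\mathcal A_n$ consist of those $j\in\mathcal A$ whose vector uses only times in $[1,n]$.

Condition on the skeleton, on the unordered pairs $\{\xi_j,\xi_j'\}$ for $j\in\mathcal A_n$, and on all other ordered pairs. By exchangeability, the $\epsilon_j$ with $j\in\mathcal A_n$ are independent fair signs. The conditional mean $m_t$ of $Y_t$ differs from $Y_t$ by a bounded amount. So, for suitable constants $c,C>0$, the event

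$$
|\mathcal A_n|\ge cn,\qquad \sum_{t\le n}m_t^2\le Cn \tag{16}
$$

holds eventually, almost surely. It is determined by the conditioning, and we assume it in Step 2.

*Step 2: anti-concentration.* Let $L=\lfloor n^{0.6}\rfloor$. For $1\le i\le L$, let $F_i$ be the sum of $Y_sY_t$ over $s,t\in[1,n]$ with $t-s\in\{i\ell,i\ell+1\}$. With all sign indices restricted to $\mathcal A_n$,

$$
F_i(\epsilon)=a_i+\sum_jb_{ij}\epsilon_j+\sum_j\Psi(e^{(j)},e^{(j+i)})\,\epsilon_j\epsilon_{j+i},\qquad \sum_jb_{ij}^2\lesssim n .
$$

Take an independent copy $\epsilon'$ of the signs, and define

$$
Z_i=\sum_j\epsilon_j\epsilon_{j+i},\qquad Z=\sum_{i\le L}\{F_i(\epsilon)-F_i(\epsilon')\}Z_i .
$$

Splitting the indices into intervals of length $L$ and using Cauchy–Schwarz shows that $\mathcal A_n$ contains $\gtrsim nL$ pairs at distance at most $L$. Hence $\mathbb EZ\gtrsim nL$.

Expand $Z$ into products of three or four signs. The squared coefficients of these products sum to $O(Ln^2)$. After using $\epsilon_j^2=1$, each monomial of degree at least two comes from a bounded number of products. A monomial of degree one comes from at most $2L$ products, of the form $b_{ij}\epsilon_j\cdot\epsilon_j\epsilon_{j\pm i}$. The squared coefficients of all products of this form sum to $O(Ln)$. Therefore
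$$
\operatorname{Var}Z\lesssim Ln^2+L^2n\lesssim(\mathbb EZ)^2/L .
$$
Also $\mathbb EZ_i^2\le n$.

Bonami's inequality [5] states that a polynomial $G$ of degree at most $r$ in independent fair signs satisfies $\|G\|_p\le(p-1)^{r/2}\|G\|_2$ for $p\ge2$. Taking $p$ large, we get $Z\ge\mathbb EZ/2$ and $\max_i|Z_i|\le n^{0.51}$ with probability $1-O(n^{-4})$. On this event,

$$
\sum_{i\le L}|F_i(\epsilon)-F_i(\epsilon')|\gtrsim n^{1.09}.
$$

Since the two copies are independent, $\mathbb P(\sum_i|F_i|\le n^{1.05})^2=O(n^{-4})$, uniformly under (16).

*Step 3: conclusion.* The Borel–Cantelli lemma gives $n^{-1}\sum_i|F_i|\to\infty$ almost surely. Jointly with $\sum_{t\le n}|Y_t|=O(n)$, this is unaffected by changing finitely many observations. It therefore holds for every initial distribution. By (15), $n\hat\Gamma_{i\ell/2}-F_i=O(n^{0.1})$ uniformly in $i$, which finishes the proof. ∎

### C.2 Proof of Theorem 4.3

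*Lower bounds.* For the monotone and convex estimators, this is Geyer's bound (2); we include the argument. For $\delta>0$, the sequence $(\Gamma_m-\delta)_+$ is convex and finitely supported. For large $n$, it is supported in $[0,M_n)$ and lies below $(\hat\Gamma_0,\dots,\hat\Gamma_{M_n-1},0)$. It thus lies below $\hat\Gamma^{\rm con}$. Letting $\delta\downarrow0$ gives $\liminf\hat\sigma^2_{\rm con}\ge\sigma^2$. A nonnegative convex sequence ending in zero is nonincreasing, so $\hat\sigma^2_{\rm con}\le\hat\sigma^2_{\rm mon}$.

By the spectral representation, either every $\Gamma_m$ is positive, or only $\Gamma_0$ is. In the first case $M_n\to\infty$, and in the second $M_n\ge1$ eventually. In both cases $\liminf\hat\sigma^2_{{\rm pos},c}\ge\sigma^2$. This proves the theorem when $\sigma^2=\infty$, so assume that $\sigma^2<\infty$.

*The cutoff.* Let $1\le L\le M_n$ and $L'=\lfloor cL\rfloor$. Since $\hat\Gamma_m>0$ for $m<L$,

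$$
\sum_{m\le cL}\hat\Gamma_m\le\frac{LA_n(L)-L'A_n(L')}{L-L'}. \tag{17}
$$

Indeed, the right side gives weight $1$ to $m\le L'$, weights in $[0,1]$ to $L'<m<L$, and weight $0$ to the rest. By Lemma C.1, it approaches $A$ uniformly over $K\le L\le n^{2/3}$, as $n\to\infty$ and then $K\to\infty$.

Suppose that $M_n\ge n^{2/3}$ infinitely often. Taking $L=\lfloor n^{2/3}\rfloor$ and $c=1/2$ in (17) would make $\sum_{m\le L/2}|\hat\Gamma_m|$ bounded along a subsequence, contrary to Lemma C.2. Hence $M_n<n^{2/3}$ eventually.

*Upper bounds.* When $M_n\ge K$, apply (17) with $L=M_n$. When $M_n<K$, bound the sum by $\sum_{m<K}(\hat\Gamma_m)_+$, whose limit is at most $A$. Letting $K\to\infty$, we obtain

$$
\limsup_n\sum_{m<cM_n}\hat\Gamma_m\le A. \tag{18}
$$

This proves the claim for $\hat\sigma^2_{{\rm pos},c}$.

For $m<M_n/2$, both $\hat\Gamma^{\rm mon}_{2m}$ and $\hat\Gamma^{\rm mon}_{2m+1}$ are at most $\hat\Gamma_m$. For larger $m$, both vanish. By (18) with $c=1/2$,

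$$
\limsup_n\sum_{m\ge2K}\hat\Gamma^{\rm mon}_m\le2\limsup_n\sum_{K\le m<M_n/2}\hat\Gamma_m\le2\sum_{m\ge K}\Gamma_m .
$$

The first $2K$ terms have upper limit at most $A$. Letting $K\to\infty$ gives $\limsup\hat\sigma^2_{\rm con}\le\limsup\hat\sigma^2_{\rm mon}\le\sigma^2$. ∎

## Appendix D. Proof of Proposition 5.1

*A partition chosen in hindsight.* Fix an integer $A\geq 2$. Let $\xi_1,\dots,\xi_N$ be independent fair signs, where $N$ is a power of two. Call a dyadic interval $I$ *large* if $(\sum_I\xi_t)^2\ge A|I|$.

The sums over the dyadic intervals containing a given point are distributed as a simple random walk at times $1,2,4,\dots$. By the central limit theorem and the zero–one law, the walk divided by the square root of time is almost surely unbounded along these times. We can therefore choose $N$ so that, with probability at least $1/2$, large intervals cover half of $[1,N]$. Call this outcome *successful*.

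Let $\mathcal P$ consist of the maximal large intervals and the remaining singletons. On success, $\sum_{I\in\mathcal P}(\sum_I\xi_t)^2\ge AN/2$.

*Encoding by levels.* We assign a level to each gap between consecutive signs. The following recursion takes a dyadic interval $I$ and a real interval $(\alpha,\alpha')$, and returns an open subinterval of $(\alpha,\alpha')$. A singleton returns its input. Otherwise, put $\alpha''=(\alpha+\alpha')/2$ and proceed as follows.

1. Process the left half of $I$ with $(\alpha,\alpha'')$.
2. Give the gap between the halves the level $\alpha''$.
3. Process the right half with the interval returned by the left half.
4. Return $(\alpha'',\alpha')$ if $I$ is large. Otherwise return the output of the right half.

Apply this to $[1,N]$ and $(0,1)$, and take any $\vartheta$ in the output. By induction, cutting at the gaps with level above $\vartheta$ gives exactly $\mathcal P$. The level of the gap after $\xi_t$ depends only on $\xi_1,\dots,\xi_t$.

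Only finitely many levels are possible; rank them increasingly as $1,\dots,\bar r$. Put $G_r=A(4N)^r$, and replace each gap of rank $r$ by $G_r$ zeros. Add $G_{\bar r+1}$ zeros in front. Add at least as many behind, so that the resulting *word* has a fixed length.

If exactly $r$ of the possible levels are at most $\vartheta$, take $b=G_{r+1}\ge A$. The cells of $\mathcal P$ occupy stretches of length at most $b/2$, separated by at least $b$ zeros. Each cell thus lies alone in one batch for at least half of the $b$ offsets. For any run of length $n$ containing a successful word,

$$
\frac1b\sum_{s=0}^{b-1}R_n(b,s)\ge\frac{AN}{4n}. \tag{19}
$$

*The chain.* For $i\ge1$, construct such a word with $A=4^i$, $N_i$ signs and length $\ell_i$. Choose $q_i>0$ so that $\sum_iq_i\ell_i\le1/2$ and $\ell_i\le\log(1/q_i)$. Multiply the letters of word $i$ by $c_i$, where $c_i^2N_i=2^{-i}/q_i$.

The chain has a home state, at which $f=0$. From there it enters word $i$ with probability $q_i$, and otherwise stays. It generates the word letter by letter, remembering its history, and then returns home. The function $f$ is the current letter. This chain is irreducible, aperiodic and positive recurrent. Each next letter is either zero or has a fresh fair sign, so $Pf=0$. Also $\pi(f^2)\le\sum_iq_ic_i^2N_i<\infty$.

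The first successful word $i$ is completed in expected time $O(1/q_i)$. By Markov's inequality and the Borel–Cantelli lemma, it is completed by time $n_i=\lceil i^2/q_i\rceil$ for all large $i$. After scaling, (19) gives a lower bound of order $2^i/i^2$ at time $n_i$, for some $b\in[4^i,\log n_i]$. Centering changes the square root of the left side of (19) by at most $\sqrt b\,|\bar Y_{n_i}|$. This tends to zero, because $\bar Y_n=O(n^{-1/3})$ almost surely by the martingale strong law. ∎
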